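# Which Input Distributions Should Be Simulated? Optimal Designs for Wasserstein Kriging under a Dirichlet Process Posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DaBNO approach of Wang et al. (2020) averages a black-box response over a Dirichlet process posterior. It learns this average with a Kriging model whose kernel is Gaussian in the Wasserstein distance. We ask at which input distributions the simulator should be run. With $n$ design points, the smallest attainable posterior standard deviation of the objective is $n^{-3/2+o(1)}$. Posterior draws attain $n^{-1+o(1)}$ and no better, even when selected optimally from a polynomially large pool. Up to factors $\epsilon^{o(1)}$, accuracy $\epsilon$ requires $\epsilon^{-2/3}$ design points, $\epsilon^{-1}$ atoms in total and $\epsilon^{-2}$ noisy runs, and a single design meets all three bounds. The exponents are the same for every nondegenerate base measure of bounded support, every number of independent inputs and every decision dimension.

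## 1. Introduction

We study the design of simulation experiments for the problem

$$\min_{x\in\mathcal X}\ g(x)=\mathbb E_{P\sim\pi}[f(x,P)],\tag{1}$$

where $\mathcal X\subset\mathbb R^d$ is compact and $P=(P^{(1)},\dots,P^{(l)})$ lists the distributions of $l$ scalar inputs. The function $f$ is the mean output of an expensive simulator, and $\pi$ is a Dirichlet process (DP) posterior. When a run consumes many input draws, as in inventory and queueing models, $f$ is in general nonlinear in $P$.

Problem (1) is the DaBNO objective of Wang et al. (2020). Their algorithm DaBNO-K places a Kriging model $F$ on $f$, with a kernel that is Gaussian in the Wasserstein distance $W_2$, and integrates it against $\pi$. Each experiment therefore needs both a decision and a distribution. A very small posterior already shows that the second choice matters.

*EXAMPLE 1 (Two Data Points).* Fix $x$, and let $F$ be centered with covariance $\exp(-W_2^2/2)$ and observed without noise. With data $\{0,1\}$ and no prior mass, a posterior draw is $P_t=t\delta_0+(1-t)\delta_1$ with $t$ uniform on $[0,1]$. Any $n$ such distributions leave an error of at least $c/n$ (Theorem 2).

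Now cut $[0,1]$ into cells $I_i$ of length $h=1/n$. Let $\bar P_i$ be the distribution whose quantile function is the average of those of $P_t$, $t\in I_i$. Give it weight $w=2(1-e^{-h/2})e^{h/6}$, and put $\varepsilon_i=\int_{I_i}F(P_t)dt-wF(\bar P_i)$. Quantile functions $Q,Q'$ from cells $i<j$ satisfy

$$\|Q-Q'\|^2=\int_{I_i}Q^2+(j-i-1)h+\int_{I_j}(1-Q')^2 .$$

Hence $\operatorname{Cov}(\varepsilon_i,\varepsilon_j)$ has the factor $\int_0^he^{-t/2}dt-we^{-h/6}=0$. Within a cell the kernel equals $1-\|Q-Q'\|^2/2+O(h^2)$. Expanding around the average and using $w=h+O(h^2)$ gives $\operatorname{Var}\varepsilon_i=O(h^4)$. The total error is thus $O(n^{-3/2})$, although no $\bar P_i$ lies in the support of the posterior.

### 1.1. Motivation

DaBNO-K selects $(x_{n+1},P_{n+1})$ by expected improvement. However, the two terms of its predictive variance $\sigma_n'^2(x)$ add up to the current posterior variance, by the law of total variance. The criterion is therefore constant in $P_{n+1}$, and the choice of distribution is left open. The natural candidates are posterior draws, which the algorithm generates anyway.

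The choice also affects computation. Kriging cost grows with the number of design points rather than the number of replications, and Wang et al. (2020) identify the Wasserstein computations as their main overhead. We therefore ask how few distributions suffice, and whether posterior draws are the right ones. Example 1 does not settle this, because a general DP has infinitely many degrees of freedom.

### 1.2. Literature Review

Kriging-based optimization of an integrated response has been developed for finite-dimensional input parameters (Pearce and Branke 2017, Toscano-Palmerin and Frazier 2022). Bachoc et al. (2018) studied Kriging with Wasserstein kernels under increasing-domain asymptotics. Wang et al. (2020) combined such a kernel with a DP posterior and gave a consistency analysis, without a rate in the simulation budget.

Estimating $g(x)$ is a Bayesian quadrature problem; see Mahsereci and Karvonen (2026) for a survey. For a bounded kernel, independent sampling gives error $O(n^{-1/2})$. Faster rates are known under eigenvalue assumptions (Bach 2017, Hayakawa et al. 2022) and for Sobolev spaces (Bandoni et al. 2026). These methods take their nodes from the support of the integration measure, often by thinning a sample. We show that such thinning is polynomially suboptimal for (1).

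In infinite dimensions, Gnewuch et al. (2024) treat Gaussian kernels, and Zech and Schwab (2020) derive quadrature rates from the summability of Taylor coefficients. We borrow this summability principle. Both works concern product measures whose coordinates can be set freely. Here the coordinates are dependent, and every node must be a monotone function. We know of no earlier sharp quadrature rate for a Dirichlet process.

Sparse wavelet expansions of moment tensors appear in Schwab and Todor (2003). Our key estimate uses a finite-dimensional form of the quasi-invariance of the DP under composition, an idea due to von Renesse and Sturm (2009).

### 1.3. Our Contributions

1. We find the ***optimal rate*** $n^{-3/2+o(1)}$ for learning (1) uniformly in $x$. One design has the optimal exponents for design points, atoms and simulation runs simultaneously. The same rate holds for the worst-case optimality gap with exact evaluations.

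2. We prove that ***posterior draws are suboptimal***. Their exact exponent is $1$, however they are selected from a polynomially large pool and however they are weighted.

3. We prove a ***sparsity theorem*** for the Dirichlet process. For every $p>1/2$, its kernel mean embedding has $\ell^p$ coefficients in a basis of wavelet monomials.

Section 2 sets up the model and states the sparsity theorem. Section 3 constructs the design, Section 4 gives the rates, and Section 5 concludes. The proofs follow the references.

## 2. Kriging model for DaBNO and its sparsity

### 2.1. The model and the design budgets

Write $DP(\beta)$ for the Dirichlet process with finite base measure $\beta$. A prior $DP(\alpha P^0)$ and data $u_1,\dots,u_s$ give $\beta=\alpha P^0+\sum_j\delta_{u_j}$. The data are fixed throughout.

**Assumption 1.**

(i) $\pi=\bigotimes_{\iota=1}^l DP(\beta_\iota)$, where $\beta_\iota$ is a nonzero finite measure on $[0,R_\iota]$ with $0<R_\iota<\infty$, and $\beta_1$ is not concentrated at one point.

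(ii) The simulator accepts any distributions $P^{(\iota)}$ on $[0,R_\iota]$.

(iii) The covariance and noise parameters of the Kriging model are known.

Let $H=L^2([0,1];\mathbb R^l)$. We identify $P$ with its vector $Q\in H$ of quantile functions, so that $\sum_\iota W_2^2(P^{(\iota)},P'^{(\iota)})=\|Q-Q'\|^2$. These vectors form a convex set $\mathcal K$ that contains $0$. Put $\bar R=\sup_{\mathcal K}\|Q\|$.

After rescaling, the model is $F=b+Z$. Here $b\sim N(0,\omega)$, and $Z$ is an independent centered Gaussian process with covariance

$$\exp\left(-\tfrac12|x-x'|^2-\tfrac12\|Q-Q'\|^2\right).\tag{2}$$

We allow $\omega\in[0,\infty]$. The case $\omega=\infty$ is the vague prior used by Wang et al. (2020).

Take an orthonormal basis $(\psi_\lambda)$ of $H$ and put $\xi_\lambda=\langle Q,\psi_\lambda\rangle$. For a finitely supported multi-index $m=(m_\lambda)$, let $|m|=\sum m_\lambda$ and $m!=\prod m_\lambda!$, and define

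$$e_0=e^{-\|Q\|^2/2},\qquad e_m=\frac{e_0\prod_\lambda\xi_\lambda^{m_\lambda}}{\sqrt{m!}},\qquad \Phi(P)=(e_m(P))_m\in\ell^2,\qquad \mu=\mathbb E_\pi\Phi(P).$$

Define $\Phi_X(x)$ in the same way from the coordinates of $x$. Then (2) equals $\langle\Phi_X(x),\Phi_X(x')\rangle\langle\Phi(P),\Phi(P')\rangle$.

A *design* consists of points $(x_i,P_i)$, $i\le n$, with $r_i\ge1$ replications each. Every run has independent $N(0,\sigma^2)$ noise, where $\sigma\ge0$. The design has three budgets:

- the number $n$ of design points;
- the total number $M\le\infty$ of support points of all the $P_i^{(\iota)}$;
- the number $N=\sum r_i$ of runs.

The posterior variance of $G(x)=\int F(x,P)\pi(dP)$ is the least mean squared error of a linear estimator:

$$v(x)^2=\min_w\Big\{\Big\|\Phi_X(x)\otimes\mu-\sum_iw_i\Phi_X(x_i)\otimes\Phi(P_i)\Big\|^2+\sigma^2\sum_i\frac{w_i^2}{r_i}+\omega\Big(1-\sum_iw_i\Big)^2\Big\}.\tag{3}$$

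For $\omega=\infty$, the last term is the constraint $\sum w_i=1$. For a sequential design, (3) holds with the realized points.

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on the model and on the auxiliary parameters $\delta$ and $\kappa$.

### 2.2. Sparsity of the Dirichlet process posterior

Fix an integer $\kappa\ge1$. In each component of $H$ we use the orthonormal multiwavelet basis of Alpert (1993). Each $\psi_\lambda$ has a closed dyadic interval $I_\lambda$ of length $h_\lambda$, with these properties:

- $\psi_\lambda$ vanishes off $I_\lambda$, is a polynomial of degree at most $\kappa$ on each half of $I_\lambda$, and satisfies $|\psi_\lambda|\le Ch_\lambda^{-1/2}$.
- Each dyadic interval carries between $1$ and $2\kappa+2$ functions per component.
- If $h_\lambda<1$, then $\psi_\lambda$ is orthogonal to all polynomials of degree at most $\kappa$.

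The function $\Lambda_\lambda(t)=h_\lambda^{-1/2}\int_t^1\psi_\lambda$ on $[0,1]$ is bounded by $C$ and vanishes off $I_\lambda$. A distribution on $[0,R]$ has quantile function $Q(t)=\int_0^R1\{P[0,u]<t\}\,du$. Therefore, in each component,

$$\xi_\lambda=h_\lambda^{1/2}\int_0^R\Lambda_\lambda(P[0,u])\,du,\qquad\text{and}\qquad\sum_{\lambda:\,h_\lambda=h}|\xi_\lambda|\le Ch^{1/2}.\tag{4}$$

Consider a tuple $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_k)$, with repetitions allowed, and abbreviate $I_i=I_{\lambda_i}$, $h_i=h_{\lambda_i}$, and so on. Let $Z_i$ consist of the endpoints and midpoint of $I_i$, and let $Z_0=\{0,1\}$. Put

$$d_i=\min_{0\le j\le k,\ j\ne i}\operatorname{dist}(I_i,Z_j).$$

A mixed moment is small whenever one of its wavelets is isolated in this sense.

**Lemma 1.** *Let $l=1$ and $\pi=DP(\beta)$, for any nonzero finite measure $\beta$ on $[0,R]$. For all $k\ge1$ and all $\boldsymbol\lambda$,*

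$$a(\boldsymbol\lambda):=\Big|\mathbb E_\pi\Big[e_0\prod_{i=1}^kh_i^{-1/2}\xi_{\lambda_i}\Big]\Big|\le C^k\prod_{i=1}^k(1+d_i/h_i)^{-\kappa}.$$

In a significant moment, wavelets away from the boundary must therefore occur in groups of at least two. This halves the number of free positions and leads to the exponent $1/2$ below.

**Theorem 1.** *Suppose Assumption 1 holds. Let $\delta\in(0,1/2)$, $p=1/2+\delta$ and $\kappa\ge1/\delta$. Then*

$$\sum_{|m|=k}|\mu_m|^p\le C^k(k!)^{-p/2}\qquad\text{for all }k\ge0.$$

*In particular, $\mu\in\ell^p$.*

## 3. The sparse design algorithm

We keep the largest entries of $\mu$ and express the resulting functional through values at a few discrete distributions.

Call $f:\mathcal K\to\mathbb R$ *regular* if it is given as $f(V)=e_0(V)\sum_{k\ge0}T_k[V]$. Here $T_k$ is a symmetric $k$-linear form on $H$ of operator norm at most $(k!)^{-1/2}$, and $T_k[V]=T_k(V,\dots,V)$. If $\lambda_1,\dots,\lambda_k$ lists $m$ with multiplicity, set

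$$\hat f_m=\frac{k!}{\sqrt{m!}}\,T_k(\psi_{\lambda_1},\dots,\psi_{\lambda_k}).\tag{5}$$

We need two cases.

- For $\|\hat f\|_{\ell^2}\le1$, the function $\langle\hat f,\Phi(\cdot)\rangle$ is regular. Indeed, (5) then defines forms of Hilbert–Schmidt norm at most $(k!)^{-1/2}$.
- The constant $1=e_0e^{\|V\|^2/2}$ is regular. Its odd forms vanish, and $T_{2j}$ is a symmetrized product of $j$ inner products divided by $2^jj!\ge\sqrt{(2j)!}$. Its coefficients are $\gamma_{2m}=\sqrt{(2m)!}/(2^{|m|}m!)\le1$, with $\gamma=0$ at all other multi-indices.

**Algorithm 1 (sparse design).** The inputs are $\delta\in(0,1/2)$ and a power of two $L\ge2$. Set $\kappa=\lceil1/\delta\rceil$. Let $K\ge2$ be the least integer with $\sum_{k>K}\bar R^k/\sqrt{k!}\le L^{-2}$.

1. **Selection.** Let $\mathcal M=\{m:|\mu_m|>L^{-2}\}$ and $\eta=1-\sum_{m\in\mathcal M}\gamma_m\mu_m$. Start from $\mu'=\mu1_{\mathcal M}$. For $L$ indices $\lambda$ with $h_\lambda=1/L$, add $\sqrt2\eta/L$ to the entry of $\mu'$ that belongs to the monomial $\xi_\lambda^2$. Write out $\sum_m\mu'_m\hat f_m$ using (5). The term $m=0$ is $\mu_0'f(0)$. Apply Steps 2–5 to each other nonzero term, with $k=|m|$.

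2. **Discretization.** Let $\nu_m=\lceil L^{3/2}(\sqrt{k!}\,|\mu'_m|)^{1/2}\rceil$. Replace each $\psi_{\lambda_i}$ by the step function $\bar\psi_i$ of its averages over $2\nu_m$ equal subintervals of $I_i$.

3. **Splitting.** By the Jordan decomposition, write $h_i^{1/2}\bar\psi_i=C_0(V_i^+-V_i^-)$, with step functions $V_i^\pm\in\mathcal K$ and a constant $C_0\ge1$. Expand $T_k$ multilinearly.

4. **Polarization.** With $V_E=k^{-1}\sum_{i\in E}V_i\in\mathcal K$, use
$$T_k(V_1,\dots,V_k)=\frac{k^k}{k!}\sum_{E\subset\{1,\dots,k\}}(-1)^{k-|E|}\,T_k[V_E].$$

5. **Interpolation.** Replace each $T_k[V]$ by the coefficient of $z^k$ in the polynomial of degree at most $K$ that interpolates $f(zV)/e_0(zV)$ at $z=0,1/K,\dots,1$.

6. **Return** the resulting rule $\sum_iw_if(P_i)$, after adding $1-\sum_iw_i$ to $w_1$.

The nodes and weights do not depend on $f$.

**Lemma 2.** *Suppose Assumption 1 holds. There is an absolute constant $\theta$ such that Algorithm 1 returns at most $CL^{1+\theta\delta}$ nodes, with at most $CL^{3/2+\theta\delta}$ atoms in total, and*

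$$\sum_iw_i=1,\qquad\sum_i|w_i|\le CL^{\theta\delta},\qquad\Big\|\mu-\sum_iw_i\Phi(P_i)\Big\|\le CL^{-3/2+\theta\delta}.$$

The bound on $\sum|w_i|$ controls the simulation noise. Covering all decisions costs only logarithmic factors.

**Lemma 3.** *For $\epsilon\in(0,1)$ there are $D\le C\log^d(2/\epsilon)$ points $x_a\in\mathcal X$ with the following property. Let $(P_i,w_i,r_i)$ satisfy $\sum w_i=1$, and put*

$$\mathcal E^2=\Big\|\mu-\sum_iw_i\Phi(P_i)\Big\|^2+\sigma^2\sum_iw_i^2/r_i .$$

*Then the design with $r_i$ replications at every $(x_a,P_i)$ has $\sup_xv(x)\le\epsilon/2+D\mathcal E$.*

## 4. Convergence analysis

Our main result gives matching exponents for all three budgets.

**Theorem 2.** *Suppose Assumption 1 holds.*

*(i) (Lower bound) For every design and every $x\in\mathcal X$,*

$$v(x)\ge c\left(\frac1{n^{3/2}\log^{5/2}(n+1)}+\frac1M+\frac{\sigma}{\sqrt N}\right).$$

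*(ii) (Upper bound) For every $\delta>0$ and $\epsilon\in(0,1)$, there is a deterministic design with $\sup_xv(x)\le\epsilon$ and*

$$n\le C\epsilon^{-2/3-\delta},\qquad M\le C\epsilon^{-1-\delta},\qquad N\le n+C\sigma^2\epsilon^{-2-\delta}.$$

An optimal design thus needs about $\sqrt n$ atoms per distribution on average. A DP draw puts all but a polynomially small mass on $O(\log n)$ atoms, and this limits what posterior draws can achieve.

**Theorem 3.** *Suppose Assumption 1 holds.*

*(i) (Lower bound for posterior draws) Take a pool of $B$ draws from $\pi$, with $B$ sufficiently large. Each draw may be exact, or truncated after any number of stick-breaking steps and renormalized. With probability at least $1-1/B$, every design with $n\le B$ points and distributions from the pool satisfies*

$$\inf_xv(x)\ge\frac{c}{n\log B}.$$

*(ii) (Upper bound for posterior draws) For every $\delta>0$ and $\epsilon\in(0,1)$, independent exact draws from $\pi$, crossed with the points of Lemma 3, give $\mathbb E\sup_xv(x)^2\le\epsilon^2$ with*

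$$n\le C\epsilon^{-1-\delta},\qquad N\le n+C\sigma^2\epsilon^{-2-\delta}.$$

The separation carries over to optimization.

**Corollary 1.** *Suppose Assumption 1 holds, $\mathcal X$ has at least two points, and $\sigma=0$. Consider deterministic sequential algorithms that return $\hat x$ after $n$ evaluations. Measure them by the largest gap $g(\hat x)-\min g$ over the unit ball of the reproducing kernel Hilbert space of (2). The minimax gap is $n^{-3/2+o(1)}$. With probability at least $1-1/B$, every such algorithm restricted to the pool of Theorem 3(i), with $n\le B$, has gap at least $c/(n\log B)$.*

**Remark 1.** Let $\sigma>0$. To attain the accuracy $N^{-1/2+o(1)}$ permitted by the noise, $N^{1/3+o(1)}$ design points are necessary and sufficient. A dense factorization of the Kriging matrix then costs $N^{1+o(1)}$ operations. Draws from a polynomial pool require $N^{1/2-o(1)}$ points, and the same factorization costs $N^{3/2-o(1)}$. These counts exclude constructing the design and computing integrals against $\pi$, neither of which uses the simulator.

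**Remark 2.** For the Bayesian bootstrap ($\alpha=0$), every marginal in the support of $\pi$ has at most $s$ atoms. By Theorem 2(i), any design inside the support has error at least $c/(nls)$. A rate-optimal design must therefore simulate distributions that the posterior rules out.

## 5. Conclusion

For Wasserstein Kriging under a DP posterior, choosing the simulated distributions improves the error exponent from $1$ to $3/2$, and no design improves it further.

The results have three limits. They are asymptotic for fixed data, and the constants depend on $s$ and may be large. They describe the Kriging model and its Hilbert space, and do not assert that a given simulator fits that model. Finally, Algorithm 1 is built to establish the exponents and has not been tested numerically. Whether positive weights suffice in general, as they do in Example 1, remains open.

# Proofs of Statements

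## EC.1. Isolated wavelets (Lemma 1)

**Reduction to a Dirichlet integral.** By (4) and Fubini's theorem, it suffices to prove the bound for

$$J=\mathbb E\Big[e_0\prod_i\Lambda_i(P[0,u_i])\Big],$$

uniformly in $u_1,\dots,u_k\in[0,R]$.

These points cut $[0,R]$ into right-closed intervals. Discard those of $\beta$-measure zero. Let the remaining ones have $\beta$-masses $a_0,\dots,a_q$ from left to right, so that $q\le k$ and $\sum a_j=A:=\beta[0,R]$. Their $P$-masses $(y_0,\dots,y_q)$ are Dirichlet$(a_0,\dots,a_q)$, and are independent of the normalized restrictions of $P$ to the intervals (Ghosal and van der Vaart 2017, Chapter 4).

Condition on these restrictions. Since $\|Q\|^2=\int u^2dP$, we have $e_0=\exp(-\sum b_jy_j)$ with fixed $b_j\in[0,R^2/2]$. Write $y_j=t_{j+1}-t_j$, where $0=t_0<t_1<\dots<t_{q+1}=1$. Then $P[0,u_i]=t_{\tau(i)}$ for a deterministic map $\tau$. We may thus assume

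$$J=\int\prod_i\Lambda_i(t_{\tau(i)})\,\rho(t)\,dt_1\cdots dt_q,\qquad\rho(t)=\Gamma(A)\prod_{j=0}^q\frac{y_j^{a_j-1}e^{-b_jy_j}}{\Gamma(a_j)},$$

where $\int\rho\le1$. For $q=0$, the integral is a point evaluation.

**Translations of the isolated wavelets.** Let $\mathcal S=\{i:d_i\ge h_i\}$. If $\mathcal S$ is empty, the bound $|J|\le C^k$ suffices.

For $i\in\mathcal S$ we have $h_i<1$. By the vanishing moments, the function

$$\Psi_i(t)=-h_i^{-\kappa-1/2}\int_{-\infty}^t\frac{(t-u)^\kappa}{\kappa!}\psi_{\lambda_i}(u)\,du$$

vanishes off $I_i$. It is of class $C^\kappa$, with $|\Psi_i|\le C$ and $h_i^\kappa\Psi_i^{(\kappa)}=\Lambda_i$. For $z\in(-\frac12,\frac12)^{\mathcal S}$, define

$$Y(z)=\int\prod_{i\in\mathcal S}\Psi_i\big(t_{\tau(i)}-z_id_i/2\big)\prod_{i\notin\mathcal S}\Lambda_i(t_{\tau(i)})\,\rho(t)\,dt .$$

Differentiating under the integral gives

$$\Big|\Big(\prod_{i\in\mathcal S}\partial_{z_i}^\kappa\Big)Y(0)\Big|=|J|\prod_{i\in\mathcal S}\Big(\frac{d_i}{2h_i}\Big)^\kappa.\tag{EC.1}$$

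**Change of variables.** For $i\in\mathcal S$, let $\phi_i(t)=(d_i/2-\operatorname{dist}(t,I_i))_+$ and $U_i=\{\phi_i>0\}\subset(0,1)$.

For distinct $i,i'\in\mathcal S$, neither of $I_i,I_{i'}$ contains an endpoint of the other. They are therefore disjoint, with a gap of at least $\max(d_i,d_{i'})$. Hence the intervals $U_i$ are pairwise disjoint.

It follows that $\Theta_z(t)=t+\sum_{i\in\mathcal S}z_i\phi_i(t)$ is an increasing piecewise linear bijection of $[0,1]$. It preserves each $U_i$ and translates $I_i$ by $z_id_i/2$. Consequently $\Psi_i(\Theta_z(t)-z_id_i/2)=\Psi_i(t)$ for all $t$, both sides being zero when $t\notin I_i$. Substituting $\Theta_z(t_j)$ for every $t_j$ gives

$$Y(z)=\int\prod_{i\in\mathcal S}\Psi_i(t_{\tau(i)})\prod_{i\notin\mathcal S}\Lambda_i(\Theta_z(t_{\tau(i)}))\prod_{j=1}^q\Theta_z'(t_j)\prod_{j=0}^q(1+\zeta_j)^{a_j-1}e^{-b_jy_j\zeta_j}\,\rho(t)\,dt,$$

where $1+\zeta_j=(\Theta_z(t_{j+1})-\Theta_z(t_j))/y_j$.

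**Analytic continuation.** For almost every $t$, this integrand extends holomorphically to the complex polydisc $\max|z_i|<1/2$. We bound its factors there.

The quantities $\zeta_j$ and $\Theta_z'(t_j)-1$ are linear in $z$. Their moduli are at most $\max|z_i|$, because the $\phi_i$ are 1-Lipschitz and the $U_i$ are disjoint. The two products over $j$ are thus together bounded by

$$(3/2)^q\,2^{q+1}(3/2)^Ae^{R^2/4}\le C^k.$$

Next fix $i\notin\mathcal S$ and a point $t\in[0,1]$. If $t$ lies in no $U_{i'}$, then $\Lambda_i(\Theta_z(t))$ is constant in $z$. Suppose $t\in U_{i'}$. This interval contains no point of $Z_i$, so there are two cases.

- If $U_{i'}$ misses $I_i$, the factor is zero.
- If $U_{i'}$ lies in one half of $I_i$, then $d_{i'}\le h_i$. The factor is the polynomial piece of $\Lambda_i$, of degree at most $\kappa+1$, evaluated at $t+z_{i'}\phi_{i'}(t)$. This complex point is within distance $h_i$ of that half, so the factor is bounded by $C$.

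Hence $Y$ is holomorphic on the polydisc, with $|Y|\le C^k$. Cauchy's estimate bounds the left side of (EC.1) by $C^k(2^\kappa\kappa!)^k$. Therefore $|J|\le C^k\prod_{i\in\mathcal S}(h_i/d_i)^\kappa$. The lemma follows, since $1+d_i/h_i\le2d_i/h_i$ on $\mathcal S$ and $1+d_i/h_i\le2$ off $\mathcal S$. ∎

## EC.2. Proof of sparsity (Theorem 1)

The case $k=0$ is trivial. Let $k\ge1$, and first take $l=1$. Fix levels $h_i=2^{-j_i}$ and put $|\mathbf j|=\sum j_i$. Sums over $\boldsymbol\lambda$ run over tuples with these levels, and $m$ denotes the multi-index of the tuple. By (4),

$$\sum_{\boldsymbol\lambda}a(\boldsymbol\lambda)\le C^k.\tag{EC.2}$$

For $1\le i\le k$ and $0\le j\le k$ with $j\ne i$, set $g_{ij}=(1+\operatorname{dist}(I_i,Z_j)/h_i)^{-2}$. Then

$$m_{\lambda_i}(1+d_i/h_i)^{-2}\le2\sum_{j\ne i}g_{ij}.$$

For $m_{\lambda_i}=1$, this follows from the definition of $d_i$. Otherwise, at least $m_{\lambda_i}-1$ of the terms equal one. Multiplying over $i$ gives

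$$m!\prod_i(1+d_i/h_i)^{-2}\le2^k\sum_\varphi\prod_ig_{i\varphi(i)},$$

where $\varphi$ runs over the $k^k$ maps $\{1,\dots,k\}\to\{0,\dots,k\}$ without fixed points.

Fix $\varphi$ and consider the graph with edges $i\to\varphi(i)$. In each cycle, choose a vertex of smallest level and bound its factor $g_{i\varphi(i)}$ by one. The remaining edges form a forest rooted at $0$ and at the chosen vertices.

Sum over the $\lambda_i$, starting from the leaves. A non-root vertex contributes $\sum_{\lambda_i}g_{i\varphi(i)}\le C$, uniformly in its parent, because $Z_{\varphi(i)}$ has at most three points. A chosen vertex $i$ contributes at most $C2^{j_i}$. Its cycle has at least two vertices, so $2^{j_i}$ is at most the product of $2^{j_{i'}/2}$ over the cycle.

Since $\kappa(2p-1)\ge2$ and $k^k\le e^kk!$, Lemma 1 now yields

$$\sum_{\boldsymbol\lambda}m!\,a(\boldsymbol\lambda)^{2p-1}\le C^kk!\,2^{|\mathbf j|/2}.$$

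Combining this with (EC.2) by the Cauchy–Schwarz inequality,

$$\sum_{\boldsymbol\lambda}(m!)^{1/2}a(\boldsymbol\lambda)^p\le C^k(k!)^{1/2}2^{|\mathbf j|/4}.$$

Each $m$ arises from $k!/m!$ tuples, and $|\mu_m|=a(\boldsymbol\lambda)2^{-|\mathbf j|/2}(m!)^{-1/2}$. Using $m!\le k!$, we obtain

$$\sum_{|m|=k}|\mu_m|^p=\frac1{k!}\sum_{\mathbf j}2^{-p|\mathbf j|/2}\sum_{\boldsymbol\lambda}(m!)^{1-p/2}a(\boldsymbol\lambda)^p\le C^k(k!)^{-p/2}\sum_{\mathbf j}2^{-\delta|\mathbf j|/2}.$$

The last sum is at most $C^k$.

For general $l$, independence makes $\mu_m$ a product over the components. There are at most $(k+1)^l$ ways to write $k=\sum k_\iota$, and $\prod k_\iota!\ge k!/l^k$. The bound follows with a larger $C$. ∎

## EC.3. Analysis of the design (Lemmas 2 and 3, Theorem 2(ii))

**Proof of Lemma 2.** Write $X\lesssim Y$ for $X\le CL^{\theta\delta}Y$ with some absolute $\theta$. Since $K=o(\log L)$, we have $C^K\lesssim1$ for every constant $C$. Throughout, $k=|m|$ and $h^m=\prod h_\lambda^{m_\lambda}$.

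*Step 1.* The identity $\sum_{|m|=k}e_m^2=e_0^2\|Q\|^{2k}/k!$ gives $|\mu_m|\le\bar R^k/\sqrt{k!}$. Hence $k\le K$ on $\mathcal M$. By Theorem 1,

$$|\mathcal M|\lesssim L,\qquad\sum_{m\notin\mathcal M}\mu_m^2\le CL^{-2(2-p)}\lesssim L^{-3},\qquad\sum_{m\notin\mathcal M}|\mu_m|\le CL^{-2(1-p)}\lesssim L^{-1}.$$

The series $\sum\gamma_me_m=1$ has nonnegative terms, so $\sum\gamma_m\mu_m=1$ and $0\le\eta\lesssim L^{-1}$. The entry of $\gamma$ at $\xi_\lambda^2$ is $1/\sqrt2$. Thus $\mu'$ has $\lesssim L$ nonzero entries, all of degree at most $K$, and

$$\sum_m\gamma_m\mu'_m=1,\qquad\|\mu-\mu'\|\lesssim L^{-3/2}.\tag{EC.3}$$

We also claim that

$$\sum_m\big(\sqrt{k!}\,|\mu'_m|\big)^{1/2}\lesssim1,\qquad W:=\sum_m|\mu'_m|\frac{k!}{\sqrt{m!}}(h^m)^{-1/2}\lesssim1.\tag{EC.4}$$

The $L$ corrections have size $\lesssim L^{-2}$ and $h^m=L^{-2}$, so they contribute $\lesssim1$ to both sums. On $\mathcal M$ we have $(\sqrt{k!}|\mu_m|)^{1/2}\le L^{2\delta}(k!)^{p/2}|\mu_m|^p$, and Theorem 1 gives the first claim.

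For the second claim, (4) gives $L^{-2}<|\mu_m|\le C^K(h^m)^{1/2}$ on $\mathcal M$, so $(h^m)^{-\delta}\lesssim1$ there. By the multinomial theorem and (4),

$$\sum_{|m|=k}|\mu_m|\frac{k!}{\sqrt{m!}}(h^m)^{\delta-1/2}\le\mathbb E\Big(\sum_\lambda h_\lambda^{\delta-1/2}|\xi_\lambda|\Big)^k\le C^k .$$

Summing over $k\le K$ proves (EC.4).

*Step 2.* Let $f$ be regular. We have $\|\bar\psi_i\|\le1$ and $\|\psi_{\lambda_i}-\bar\psi_i\|\le C/\nu_m$. Replacing the arguments of $T_k$ one at a time changes $\sum\mu'_m\hat f_m$ by at most

$$\sum_m\sqrt{k!}\,|\mu'_m|\frac{Ck}{\nu_m}\le CKL^{-3/2}\sum_m\big(\sqrt{k!}\,|\mu'_m|\big)^{1/2}\lesssim L^{-3/2}.$$

By (EC.4), we also have $\sum\nu_m\lesssim L^{3/2}$.

*Steps 3 and 4.* The function $h_i^{1/2}\bar\psi_i$ has supremum and total variation at most $C$, and at most $2\nu_m+1$ jumps. One constant $C_0$ therefore works for all splittings, and no new jump locations appear. Each $m$ produces at most $4^K$ terms $T_k[V]$, and each such $V$ has at most $l+K(2\nu_m+1)$ atoms. Over all $m$, the absolute coefficients of these terms sum to at most $(4eC_0)^KW\lesssim1$.

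*Step 5.* The nodes $zV$ lie in $\mathcal K$ and have no more atoms than $V$. On $[0,1]$, the function $f(zV)/e_0(zV)=\sum_kT_k[V]z^k$ is within $L^{-2}$ of its Taylor polynomial of degree $K$.

The Lagrange polynomials are $\prod_{j\ne i}(Kz-j)/(i-j)$. The absolute values of all their coefficients sum to at most

$$\sum_{i=0}^K\frac{(2K)^K}{i!\,(K-i)!}\le(4e)^K.$$

Each $T_k[V]$ is thus recovered within $(4e)^KL^{-2}$ from $K+1$ values of $f$, with absolute weights summing to at most $(4e)^Ke^{\bar R^2/2}$.

*Step 6.* Before the final adjustment, the rule has $\lesssim L$ nodes, $\lesssim L^{3/2}$ atoms and $\sum|w_i|\lesssim1$. Uniformly over regular $f$,

$$\Big|\sum_iw_if(P_i)-\sum_m\mu'_m\hat f_m\Big|\lesssim L^{-3/2}.$$

Taking the supremum over $\|\hat f\|_{\ell^2}\le1$ and using (EC.3) gives $\|\mu-\sum w_i\Phi(P_i)\|\lesssim L^{-3/2}$. Taking $f\equiv1$ gives $|1-\sum w_i|\lesssim L^{-3/2}$. Since $\|\Phi(P_1)\|=1$, the adjustment preserves all the bounds. ∎

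**Proof of Lemma 3.** The map $\Phi_X$ extends to an entire $\ell^2$-valued function on $\mathbb C^d$. Its Taylor polynomial of degree $q$ therefore approximates it on $\mathcal X$ within $C2^{-q}$.

Polynomials of degree at most $q$, restricted to $\mathcal X$, form a space of dimension $D\le(q+1)^d$. Choose $x_1,\dots,x_D\in\mathcal X$ to maximize the absolute determinant of the evaluation matrix of a basis. By Cramer's rule, the Lagrange functions satisfy $|\ell_a|\le1$ on $\mathcal X$. They reproduce polynomials, so $\sum_a\ell_a=1$ and

$$\Big\|\Phi_X(x)-\sum_a\ell_a(x)\Phi_X(x_a)\Big\|\le C(1+D)2^{-q}\le\epsilon/2$$

for some $q\le C\log(2/\epsilon)$.

Insert the weights $\ell_a(x)w_i$, which sum to one, in (3). Since $\|\mu\|\le1$, the norm in (3) is at most $\epsilon/2+D\|\mu-\sum w_i\Phi(P_i)\|$. The noise term is at most $D\sigma^2\sum w_i^2/r_i$. The claim follows. ∎

**Proof of Theorem 2(ii).** Apply Lemma 2 with a small parameter $\delta'$, and take $r_i=1+\lfloor\sigma^2L^3|w_i|\rfloor$. Then

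$$\sigma^2\sum_iw_i^2/r_i\le L^{-3}\sum_i|w_i|,\qquad\sum_i(r_i-1)\le C\sigma^2L^{3+\theta\delta'}.$$

Hence $\mathcal E\le CL^{-3/2+\theta\delta'}$. Let $L$ be the least power of two that makes this bound at most $\epsilon/(2D)$, and apply Lemma 3. Crossing multiplies each budget by $D$. The stated bounds follow when $\delta'$ is small enough in terms of $\delta$. ∎

## EC.4. Lower bounds (Theorems 2(i) and 3(i))

Let $\mathcal R$ be the distance from $\mu$ to the span of $\Phi(P_1),\dots,\Phi(P_n)$. Contracting the first tensor factor in (3) with the unit vector $\Phi_X(x)$ shows that $v(x)\ge\mathcal R$. The number $\mathcal R$ does not depend on the basis of $H$, so we now use the Haar basis.

**Haar coefficients.** For dyadic $h\le1/4$, consider the $1/(2h)$ dyadic intervals $I\subset[1/4,3/4]$ of length $h$. Let $\xi_I$ be the coefficient of the first quantile function on the Haar function that is negative on the left half of $I$.

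Formula (4) holds with $\Lambda_I$ a tent of height $1/2$ on $I$. Thus $\xi_I\ge0$ and $\sum_I\xi_I\le R_1h^{1/2}$. Also, $\xi_I=0$ if the quantile function is constant inside $I$.

Put $A=\beta_1[0,R_1]$. The variable $P^{(1)}[0,u]$ is either almost surely $0$, almost surely $1$, or Beta$(a,A-a)$ with $a=\beta_1[0,u]$. On $[1/4,3/4]$, these Beta densities are bounded above uniformly in $a$. For $u$ in some interval of positive length, $a$ stays in a compact subset of $(0,A)$, and the densities are then also bounded below. Hence

$$ch^{3/2}\le\mathbb E\xi_I\le Ch^{3/2}.\tag{EC.5}$$

Let $n_h(P)$ count the intervals with $\xi_I>0$. Suppose $\sum_in_h(P_i)\le1/(4h)$. Then at least $1/(4h)$ of the coordinates $e_0\xi_I$ vanish at every $P_i$. Since $e_0\ge c$, each has mean at least $ch^{3/2}$. Therefore

$$\sum_in_h(P_i)\le\frac1{4h}\quad\Longrightarrow\quad\mathcal R\ge ch.\tag{EC.6}$$

**Atoms.** The count $n_h(P)$ is at most the number of support points of $P^{(1)}$. For $M<\infty$, choose $4M\le1/h<8M$ in (EC.6). This gives $\mathcal R\ge c/M$.

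**Posterior draws.** In the stick-breaking construction of $P^{(1)}$, let $S_h$ be the number of sticks needed to leave mass at most $h$. The negative logarithm of the remaining mass has independent exponential increments of rate $A$. So $S_h-1$ is Poisson with mean $A\log(1/h)$ (Muliere and Tardella 1998).

The quantile function is constant on each of at most $S_h$ open intervals, whose total length is at least $1-h$. Their complement consists of at most $S_h+1$ intervals of length at most $h$. Each of these meets the interior of at most two intervals $I$. Hence

$$n_h(P)\le2S_h+2.\tag{EC.7}$$

This remains true after truncation and renormalization, because at most $S_h$ atoms still carry mass at least $1-h$.

By Chernoff's bound, $S_{B^{-2}}-1>(2+4A)\log B$ has probability at most $B^{-2}$. With probability at least $1-1/B$, every member of the pool thus satisfies $n_h\le C_1\log B$ for all $h\ge B^{-2}$. Choose $h$ with

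$$4C_1n\log B\le1/h<8C_1n\log B .$$

For large $B$ and $n\le B$, we have $h\ge B^{-2}$. Then (EC.6) gives $\mathcal R\ge c/(n\log B)$, which proves Theorem 3(i).

**Arbitrary distributions.** We use a quantitative form of the classical rank bound for cubature (Stroud 1971). Let $\Sigma=(\mathbb E[e_0\xi_I\xi_{I'}])_{I,I'}$. A rule with $n$ nodes replaces $\Sigma$ by a matrix of rank at most $n$. Keeping only the coordinates of degree two gives

$$\mathcal R^2\ge\tfrac12\min_{\operatorname{rank}X\le n}\|\Sigma-X\|_{\mathrm F}^2.$$

The matrix $\Sigma$ is positive semidefinite with nonnegative entries. Its row sums are at most $R_1h^{1/2}\mathbb E\xi_I\le Ch^2$, so its eigenvalues are at most $Ch^2$. By (EC.5), the Cauchy–Schwarz inequality and (EC.7),

$$ch\le\Big(\mathbb E\sum_I\xi_I\Big)^2\le\mathbb E[n_h]\ \mathbb E\sum_I\xi_I^2\le C\log(1/h)\operatorname{tr}\Sigma .$$

Choose $C_2n\log(n+1)\le1/h<2C_2n\log(n+1)$. For a large constant $C_2$, the $n$ largest eigenvalues sum to at most $Cnh^2\le\frac12\operatorname{tr}\Sigma$. There are fewer than $1/h$ other eigenvalues, and they sum to at least $\frac12\operatorname{tr}\Sigma$. The Eckart–Young theorem gives

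$$\mathcal R\ge ch^{1/2}\operatorname{tr}\Sigma\ge\frac{ch^{3/2}}{\log(1/h)}\ge\frac{c}{n^{3/2}\log^{5/2}(n+1)}.$$

**Noise.** Note that $\|\mu\|\ge\mu_0>0$. If $\sum|w_i|\le\|\mu\|/2$, the norm in (3) is at least $\|\mu\|/2$. Otherwise,

$$\sum_iw_i^2/r_i\ge\Big(\sum_i|w_i|\Big)^2\Big/N\ge\|\mu\|^2/(4N).$$

In both cases $v(x)\ge c\sigma/\sqrt N$. Averaging the bounds in $n$, $M$ and $N$ proves Theorem 2(i). ∎

## EC.5. Upper bound for posterior draws (Theorem 3(ii))

We bound the prediction variance by a counting argument of eluder type (Russo and Van Roy 2013). We then use the predictor as a control variate, as in Oates et al. (2017). Fix $\delta\in(0,1/2)$.

**Truncating the features.** Let $\vartheta_m=\prod_\lambda(2h_\lambda^{\delta-1})^{m_\lambda}$. By (4), $\sum_{h_\lambda=h}\xi_\lambda^2\le Ch$. Hence, uniformly in $P$,

$$\sum_m\vartheta_me_m^2=e_0^2\exp\Big(2\sum_\lambda h_\lambda^{\delta-1}\xi_\lambda^2\Big)\le C .$$

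Since $(1-\delta)(1+2\delta)>1$, we also have

$$\sum_m\vartheta_m^{-1-2\delta}=\prod_\lambda\big(1-(h_\lambda^{1-\delta}/2)^{1+2\delta}\big)^{-1}<\infty.$$

For $t\in(0,3]$, keep the coordinates with $\vartheta_m\le4C/t$. There are $D_t\le C't^{-1-2\delta}$ of them. The other coordinates of $\Phi(P)$ have squared norm at most $t/4$, for every $P$.

**Prediction variance.** Consider the model in $P$ alone, with $\omega<\infty$ and observation noise of variance $1/L$, for an integer $L\ge1$. Draw $L+1$ independent points from $\pi$. Let $\varsigma_i^2$ be the posterior variance of $F(P_i)$ given the observations at the other $L$ points. Predicting by any one of these observations shows that $\varsigma_i^2\le3$.

For $t\in[1/L,3]$, let $E=\{i:\varsigma_i^2>t\}$, and let $\mathbf K$ be the prior covariance matrix of $(F(P_i))_{i\in E}$. Discarding the observations outside $E$ and raising the noise variance to $t$ can only increase these variances. By the Schur complement formula, every diagonal entry of $(\mathbf K+tI)^{-1}$ is then at most $1/(2t)$. Thus

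$$\operatorname{tr}\mathbf K(\mathbf K+tI)^{-1}\ge|E|/2 .$$

On the other hand, $\mathbf K$ is a sum of two positive semidefinite matrices, one of rank at most $D_t+1$ and one of trace at most $|E|t/4$. Weyl's inequalities give

$$\operatorname{tr}\mathbf K(\mathbf K+tI)^{-1}\le D_t+1+|E|/4 .$$

Therefore $|E|\le4(D_t+1)$. By exchangeability, $\mathbb P(\varsigma_1^2>t)\le4(D_t+1)/L$. Integrating over $t$ gives $\mathbb E\varsigma_1^2\le CL^{-1+2\delta}$, with $C$ independent of $\omega$.

**Integration.** Let $\hat F$ be the posterior mean from $L$ draws. Take $L$ further draws $P_i'$, with observations $y_i'$. The estimator

$$\int\hat F\,d\pi+\frac1L\sum_i\big(y_i'-\hat F(P_i')\big)$$

is unbiased for $\int F\,d\pi$, given $F$ and the first batch. Its mean squared error is at most $(\mathbb E\varsigma_1^2+1/L)/L$. The posterior mean from all $2L$ points is at least as accurate, so

$$\mathbb E\min_w\Big\{\Big\|\mu-\sum_{i\le2L}w_i\Phi(P_i)\Big\|^2+\frac1L\sum_iw_i^2+\omega\Big(1-\sum_iw_i\Big)^2\Big\}\le CL^{-2+2\delta}.$$

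As $\omega\to\infty$, the minimizers stay bounded, and the minimum increases to the minimum under $\sum w_i=1$. By monotone convergence, the bound also holds under this constraint.

Take $r_i=1+\lfloor\sigma^2L\rfloor$, so that $\sigma^2/r_i\le1/L$. Then $\mathbb E\mathcal E^2\le CL^{-2+2\delta}$ in Lemma 3. Choosing $L$ of order $(D/\epsilon)^{1/(1-\delta)}$ and renaming $\delta$ completes the proof. ∎

## EC.6. Optimality gap (Corollary 1)

For the upper bound, use the weights $\ell_a(x)w_i$ from the proof of Theorem 2(ii). They give a continuous estimate $\hat g$ with $\sup_x|\hat g-g|\le\epsilon$ for every $f$ in the unit ball. A minimizer of $\hat g$ has gap at most $2\epsilon$, and uses at most $C\epsilon^{-2/3-\delta}$ evaluations.

For the lower bounds, run the algorithm on $f=0$. Let $P_1,\dots,P_n$ be the distributions it evaluates, and let $\hat x$ be its output. Let $\mu^\perp$ be the component of $\mu$ orthogonal to all $\Phi(P_i)$, so that $\|\mu^\perp\|=\mathcal R$. Choose $x'\in\mathcal X$ with $|x'-\hat x|\ge\operatorname{diam}(\mathcal X)/2$, and set

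$$f(x,P)=-e^{-|x-x'|^2/2}\,\langle\mu^\perp/\mathcal R,\Phi(P)\rangle .$$

This function lies in the unit ball and vanishes at every evaluated point, so the algorithm again returns $\hat x$. Its objective is $g(x)=-\mathcal Re^{-|x-x'|^2/2}$. The gap is therefore at least $c\mathcal R$, and the bounds on $\mathcal R$ in Section EC.4 give both claims. ∎
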